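\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{bm}
\usepackage{bbold}
\usepackage{amsthm}
\usepackage{hyperref}

\title{Solution of minimax constrained location problems with Chebyshev distance by separation of variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\maketitle

\begin{abstract}
We consider the problem of placing one facility so that its largest weighted Chebyshev distance, with addends, to given points is minimal under distance, box and scaled difference constraints. Krivulin found the minimum and all optimal points in closed form by solving a parametrized system of tropical inequalities. We give a short, self-contained proof of his theorem in its full generality. The objective is the maximum of a decreasing part and an increasing part. Applying the Kleene star of the constraint matrix in the increasing part alone removes the difference constraints and splits the problem into independent problems in one variable. Each of them asks for the lowest point of the upper envelope of some lines over an interval, and the three terms in the formula for the minimum are read off from the crossings of the lines and the two ends of the interval. The rectilinear problems in the plane follow by a change of coordinates.
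\\

\textbf{Key-Words:} minimax location problem, Chebyshev distance, tropical optimization, Kleene star, separation of variables
\\

\textbf{MSC (2020):} 90C24, 15A80, 90B85, 90C47
\end{abstract}

\section{Introduction}

Minimax location problems ask where a facility should stand if the worst-served client is to be served as well as possible. With Chebyshev or rectilinear distance and polyhedral constraints they are linear programs, so that a numerical answer is easy to get. It is less clear when the minimum and the whole set of optimal sites can be written down explicitly. Early formulas of this kind were found by geometric arguments in the plane \cite{Elzinga1972,Francis1972} and on trees \cite{Dearing1974}.

Tropical algebra, in which the maximum plays the role of addition \cite{Butkovic2010}, has supplied such formulas in any dimension \cite{Krivulin2012,Krivulin2014,Krivulin2020}. This paper concerns the problem solved in \cite{Krivulin2020}. The data are points $\bm{p}_{j}=(p_{1j},\ldots,p_{nj})^{T}$ with weights $w_{j}>0$, addends $h_{j}$ and distance bounds $d_{j}$ for $j=1,\ldots,m$, together with numbers $c_{i}\ne0$, $f_{i}\leq g_{i}$ and $b_{ik}$ for $i,k=1,\ldots,n$. All of them are finite, except that $b_{ik}=-\infty$ is allowed. One has to find all $\bm{x}=(x_{1},\ldots,x_{n})^{T}$ that solve
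\begin{equation}
\begin{aligned}
&\text{min}
&&\max_{1\leq j\leq m}\Bigl(h_{j}+w_{j}\max_{1\leq i\leq n}|x_{i}-p_{ij}|\Bigr);
\\
&\text{s.~t.}
&&|x_{i}-p_{ij}|\leq d_{j},
\quad
f_{i}\leq x_{i}\leq g_{i},
\quad
b_{ik}+c_{k}x_{k}\leq c_{i}x_{i}
\quad\text{for all $i,j,k$}.
\end{aligned}
\label{P-main}
\end{equation}

The main result of \cite{Krivulin2020} is a complete solution of \eqref{P-main}, given there as Theorem~3 for $c_{i}=1$ and as Theorem~5 in general. Its proof, the only one we know of, extends the method used for equal weights in \cite{Krivulin2014}. The unknown minimum is introduced as a parameter in a system of vector inequalities. The system is solved with the help of two quoted results, on the inequalities $\bm{A}\bm{x}\leq\bm{d}$ and $\bm{A}\bm{x}\oplus\bm{b}\leq\bm{x}$. The solvability condition is then expanded into four families of inequalities, three of which are solved for the parameter.

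We prove the same theorem by showing that \eqref{P-main} is a collection of $n$ independent one-dimensional problems. There is no parametrized system to solve, and no case distinction on the signs of the $c_{i}$. The existence of the minimum comes out of the argument. We use only two elementary lemmas, and prove both in a few lines.

The ingredients have a history. Lemma~\ref{L-star} is the classical property of the Kleene star due to Carr\'{e} \cite{Carre1971}, and Lemma~\ref{L-lines} is the pairwise formula for a weighted center on a line (cf.\ \cite{Dearing1974}), with endpoints added. The scaling $y_{i}=c_{i}x_{i}$ is taken from \cite{Krivulin2020}. For equal weights and no bounds, the Kleene star is substituted into the whole objective in \cite{Krivulin2012}, which leaves the variables coupled and yields one optimal point. Max-separable problems as such have been studied by K.~Zimmermann \cite{Zimmermann2003}. The closest precedent for our reduction is Stout's prefix method for weighted $L_{\infty}$ isotonic regression \cite{Stout2018}, which solves a one-variable problem at each vertex of an acyclic graph and then passes to a monotone envelope. Our contribution is to carry out a reduction of this kind for \eqref{P-main}, and to observe that it gives both the minimum and the full solution set in exactly the form of \cite{Krivulin2020}.

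\section{Elements of Tropical Algebra}

In this section, we fix notation and prove the two lemmas.

The results of \cite{Krivulin2020} are stated over a totally ordered idempotent semifield $(\mathbb{X},\oplus,\otimes,\mathbb{0},\mathbb{1})$ with real powers that are monotone and obey the usual rules. Let us write $x+y$, $rx$, $\max\{x,y\}$, $0$ and $-\infty$ for $x\otimes y$, $x^{r}$, $x\oplus y$, $\mathbb{1}$ and $\mathbb{0}$. Then $V=\mathbb{X}\setminus\{\mathbb{0}\}$ is a totally ordered real vector space, in which we put $|x|=\max\{x,-x\}$. Problem \eqref{P-main} makes sense with real $w_{j}$ and $c_{i}$, with $b_{ik}\in V\cup\{-\infty\}$, and with the other data and the unknowns in $V$. We use only linear operations and finite maxima and minima, so that Sections~2 and~3 are valid for every such $V$. The reader may think of $V=\mathbb{R}$.

Scalar formulas are written in this ordinary notation, except in Section~\ref{S-tropical}. Matrix operations are tropical: $\oplus$ is the entrywise maximum, $(\bm{B}\bm{v})_{i}=\max_{k}(b_{ik}+v_{k})$, and likewise for products of matrices. Inequalities are entrywise. For an $(n\times n)$-matrix $\bm{B}=(b_{ik})$, the entry $(i,k)$ of $\bm{B}^{r}$ is the greatest weight $b_{i_{0}i_{1}}+\cdots+b_{i_{r-1}i_{r}}$ of a walk with $r$ arcs from $i_{0}=i$ to $i_{r}=k$. The matrix $\bm{I}=\bm{B}^{0}$ has $0$ on the diagonal and $-\infty$ elsewhere. We put
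\begin{equation*}
\bm{B}^{\ast}=(b_{ik}^{\ast})=\bm{I}\oplus\bm{B}\oplus\cdots\oplus\bm{B}^{n-1},
\qquad
\operatorname{Tr}(\bm{B})=\max_{1\leq r\leq n}\max_{1\leq i\leq n}(\bm{B}^{r})_{ii}.
\end{equation*}

\begin{lemma}\label{L-star}
Let $\operatorname{Tr}(\bm{B})\leq0$ and $\bm{v}\in V^{n}$. Then $\bm{y}=\bm{B}^{\ast}\bm{v}$ satisfies $\bm{y}\geq\bm{v}$ and $\bm{B}\bm{y}\leq\bm{y}$. If $\bm{B}\bm{v}\leq\bm{v}$, then $\bm{y}=\bm{v}$.
\end{lemma}
\begin{proof}
We have $\bm{y}=\bm{v}\oplus\bm{B}\bm{v}\oplus\cdots\oplus\bm{B}^{n-1}\bm{v}\geq\bm{v}$. If $\bm{B}\bm{v}\leq\bm{v}$, no term exceeds $\bm{v}$, and so $\bm{y}=\bm{v}$. A walk with $n$ arcs repeats a vertex, and hence contains a closed walk of weight at most $\operatorname{Tr}(\bm{B})\leq0$. Deleting the latter leaves a walk with the same ends, fewer arcs and no smaller weight. Thus $\bm{B}^{n}\leq\bm{B}^{\ast}$, which gives $\bm{B}\bm{B}^{\ast}\leq\bm{B}^{\ast}$ and $\bm{B}\bm{y}\leq\bm{y}$.
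\end{proof}

A map $z\mapsto rz+e$ with real $r\ne0$ and $e\in V$ is called a \emph{rising line} if $r>0$, and a \emph{falling line} if $r<0$. A rising line and a falling line agree at exactly one point, and their value there is their \emph{crossing height}.

\begin{lemma}\label{L-lines}
Let $\varphi$ be the maximum of finitely many rising lines $R$ and falling lines $D$, with at least one of each kind, and let $\alpha\leq\beta$. Then the minimum of $\varphi$ on $[\alpha,\beta]$ exists and is the largest among the crossing heights of the pairs $R,D$, the values $R(\alpha)$, and the values $D(\beta)$.
\end{lemma}
\begin{proof}
Denote this largest value by $\mu$. For $z\in[\alpha,\beta]$ we have $R(z)\geq R(\alpha)$ and $D(z)\geq D(\beta)$, and one of $R(z)$, $D(z)$ is at least the crossing height of $R$ and $D$. Hence $\varphi(z)\geq\mu$.

Now let $z$ be the largest of $\alpha$ and the points $D^{-1}(\mu)$. Then $D(z)\leq\mu$ for all $D$, and $z\leq\beta$ because $D(\beta)\leq\mu$. If $z=\alpha$, then $R(z)\leq\mu$ for all $R$. Otherwise $D(z)=\mu$ for some $D$. Every $R$ crosses this $D$ at height at most $\mu$, hence at or to the right of $z$, and again $R(z)\leq\mu$. Thus $\varphi(z)\leq\mu$.
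\end{proof}

\section{Location with Chebyshev Distance}

We first separate the variables in \eqref{P-main}, then solve the one-dimensional problems, and collect the outcome in Theorem~\ref{T-main}.

\subsection{Separation of Variables}

Put $y_{i}=c_{i}x_{i}$. Since $|y_{i}-c_{i}p_{ij}|=|c_{i}|\,|x_{i}-p_{ij}|$, the constraints of \eqref{P-main} become $\bm{B}\bm{y}\leq\bm{y}$ and $\bm{s}\leq\bm{y}\leq\bm{t}$, where
\begin{equation}
\begin{aligned}
s_{i}&=\max\Bigl\{\max_{j}(c_{i}p_{ij}-|c_{i}|d_{j}),\ \min\{c_{i}f_{i},c_{i}g_{i}\}\Bigr\},
\\
t_{i}&=\min\Bigl\{\min_{j}(c_{i}p_{ij}+|c_{i}|d_{j}),\ \max\{c_{i}f_{i},c_{i}g_{i}\}\Bigr\}.
\end{aligned}
\label{E-st}
\end{equation}

If some $\bm{y}$ meets these constraints, then
\begin{equation}
\operatorname{Tr}(\bm{B})\leq0,
\qquad
\bm{B}^{\ast}\bm{s}\leq\bm{t}.
\label{C-feasible}
\end{equation}
Indeed, the first inequality follows by adding $b_{ik}\leq y_{i}-y_{k}$ along closed walks, and the second from $\bm{B}^{\ast}\bm{s}\leq\bm{B}^{\ast}\bm{y}=\bm{y}\leq\bm{t}$. We assume \eqref{C-feasible} from now on.

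The term $h_{j}+w_{j}|x_{i}-p_{ij}|$ is the larger of the values at $y_{i}$ of the lines
\begin{equation*}
R_{ij}(z)=h_{j}+\frac{w_{j}}{|c_{i}|}(z-c_{i}p_{ij}),
\qquad
D_{ij}(z)=h_{j}+\frac{w_{j}}{|c_{i}|}(c_{i}p_{ij}-z).
\end{equation*}
We give the falling and the rising lines separate arguments, and define
\begin{equation*}
\Phi(\bm{v},\bm{y})=\max\Bigl\{\max_{k,l}D_{kl}(v_{k}),\ \max_{i,j}R_{ij}(y_{i})\Bigr\}.
\end{equation*}
Problem \eqref{P-main} is then the first of the two problems
\begin{alignat}{3}
&\text{min}\quad\Phi(\bm{y},\bm{y});
&\qquad&\text{s.~t.}\quad
&&\bm{s}\leq\bm{y}\leq\bm{t},\quad\bm{B}\bm{y}\leq\bm{y};
\label{P-y}
\\
&\text{min}\quad\Phi(\bm{v},\bm{B}^{\ast}\bm{v});
&\qquad&\text{s.~t.}\quad
&&\bm{s}\leq\bm{v},\quad\bm{B}^{\ast}\bm{v}\leq\bm{t}.
\label{P-v}
\end{alignat}

We compare them by Lemma~\ref{L-star}. If $\bm{y}$ is feasible in \eqref{P-y}, then $\bm{B}^{\ast}\bm{y}=\bm{y}$, so that $\bm{y}$ is feasible in \eqref{P-v} with the same value. If $\bm{v}$ is feasible in \eqref{P-v}, then $\bm{y}=\bm{B}^{\ast}\bm{v}\geq\bm{v}$ is feasible in \eqref{P-y}, and $\Phi(\bm{y},\bm{y})\leq\Phi(\bm{v},\bm{y})$ because the lines $D_{kl}$ fall. Consequently, \emph{if \eqref{P-v} has a minimum, then \eqref{P-y} has the same minimum, and the solutions of \eqref{P-y} are exactly the vectors $\bm{B}^{\ast}\bm{v}$ where $\bm{v}$ solves \eqref{P-v}.}

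The variables in \eqref{P-v} are not coupled. Here and below, we omit the pairs $(i,k)$ with $b_{ik}^{\ast}=-\infty$; the pairs $(k,k)$ always remain. As $R_{ij}$ rises, we have $R_{ij}((\bm{B}^{\ast}\bm{v})_{i})=\max_{k}R_{ij}(b_{ik}^{\ast}+v_{k})$. Therefore, the objective in \eqref{P-v} is $\max_{k}\varphi_{k}(v_{k})$, where
\begin{equation*}
\varphi_{k}(z)=\max\Bigl\{\max_{l}D_{kl}(z),\ \max_{i,j}R_{ij}(b_{ik}^{\ast}+z)\Bigr\},
\end{equation*}
and the constraints are
\begin{equation}
s_{k}\leq v_{k}\leq\min_{i}(t_{i}-b_{ik}^{\ast}),
\qquad
k=1,\ldots,n.
\label{I-intervals}
\end{equation}
These intervals are nonempty by \eqref{C-feasible}.

\subsection{Solution for the General Case}

By Lemma~\ref{L-lines}, each $\varphi_{k}$ has a minimum on its interval. Hence \eqref{P-v} has a minimum $\theta$, the largest of these $n$ minima.

To evaluate $\theta$, we need the crossing height of $R_{ij}(b_{ik}^{\ast}+z)$ and $D_{kl}(z)$. The mean of these two lines with weights $|c_{i}|w_{l}$ and $|c_{k}|w_{j}$ does not depend on $z$, and so equals that height. Together with the values at the ends of the intervals \eqref{I-intervals}, this gives
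\begin{multline}
\theta=\max_{i,k}\max_{j,l}\max\Biggl\{
\frac{|c_{i}|w_{l}h_{j}+|c_{k}|w_{j}h_{l}+w_{j}w_{l}(b_{ik}^{\ast}-c_{i}p_{ij}+c_{k}p_{kl})}{|c_{i}|w_{l}+|c_{k}|w_{j}},
\\
h_{j}+\frac{w_{j}}{|c_{i}|}(b_{ik}^{\ast}-c_{i}p_{ij}+s_{k}),
\quad
h_{l}+\frac{w_{l}}{|c_{k}|}(b_{ik}^{\ast}-t_{i}+c_{k}p_{kl})
\Biggr\}.
\label{E-theta}
\end{multline}

The solutions of \eqref{P-v} are the vectors that satisfy \eqref{I-intervals} and $\varphi_{k}(v_{k})\leq\theta$ for all $k$. The last inequality says that $v_{k}\geq q_{k}$ and $b_{ik}^{\ast}+v_{k}\leq r_{i}$ for all $i$, where $q_{k}=\max_{l}D_{kl}^{-1}(\theta)$ and $r_{i}=\min_{j}R_{ij}^{-1}(\theta)$, that is,
\begin{equation}
q_{k}=\max_{l}\Bigl(c_{k}p_{kl}-\frac{|c_{k}|}{w_{l}}(\theta-h_{l})\Bigr),
\qquad
r_{i}=\min_{j}\Bigl(c_{i}p_{ij}+\frac{|c_{i}|}{w_{j}}(\theta-h_{j})\Bigr).
\label{E-qr}
\end{equation}

This completes the proof of the following theorem.

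\begin{theorem}[Krivulin \cite{Krivulin2020}]\label{T-main}
Problem \eqref{P-main} is feasible if and only if conditions \eqref{C-feasible} hold, with $\bm{s}$ and $\bm{t}$ defined by \eqref{E-st}. In that case, its minimum is the value $\theta$ given by \eqref{E-theta}, and its solutions are exactly the vectors with the elements
\begin{equation*}
x_{i}=\frac{1}{c_{i}}\max_{k}(b_{ik}^{\ast}+v_{k}),
\qquad
i=1,\ldots,n,
\end{equation*}
where, with notation \eqref{E-qr},
\begin{equation*}
\max\{q_{k},s_{k}\}\leq v_{k}\leq\min_{i}\bigl(\min\{r_{i},t_{i}\}-b_{ik}^{\ast}\bigr),
\qquad
k=1,\ldots,n.
\end{equation*}
\end{theorem}

The separation also shortens the computation when $V=\mathbb{R}$. Once $\bm{B}^{\ast}$ is known, evaluating \eqref{E-theta} term by term takes $O(m^{2}n^{2})$ operations, the bound given in \cite{Krivulin2020}. However, minimizing $\varphi_{k}$ is a linear program with two variables and $O(mn)$ constraints, and such programs are solvable in time linear in the number of constraints \cite{Megiddo1983}. Thus $O(mn^{2})$ operations suffice.

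\subsection{Tropical Form and the Particular Case}\label{S-tropical}

We now return to the notation of the semifield, where products and powers of elements are tropical and exponents are computed in $\mathbb{R}$. For a vector $\bm{a}$ without entries $\mathbb{0}$, let $\bm{a}^{-}$ be the transposed vector with the entries $a_{i}^{-1}$. Theorem~\ref{T-main} then reads as follows, which is the statement of \cite[Theorem~5]{Krivulin2020}.

\begin{corollary}
Suppose that $\operatorname{Tr}(\bm{B})\leq\mathbb{1}$ and $\bm{t}^{-}\bm{B}^{\ast}\bm{s}\leq\mathbb{1}$. Then the minimum in \eqref{P-main} is
\begin{multline*}
\theta=\bigoplus_{i,k}\bigoplus_{j,l}\Bigl(
\bigl(h_{j}^{|c_{i}|w_{l}}h_{l}^{|c_{k}|w_{j}}(p_{ij}^{-c_{i}}b_{ik}^{\ast}p_{kl}^{c_{k}})^{w_{j}w_{l}}\bigr)^{1/(|c_{i}|w_{l}+|c_{k}|w_{j})}
\\
\oplus h_{j}(p_{ij}^{-c_{i}}b_{ik}^{\ast}s_{k})^{w_{j}/|c_{i}|}
\oplus h_{l}(t_{i}^{-1}b_{ik}^{\ast}p_{kl}^{c_{k}})^{w_{l}/|c_{k}|}
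\Bigr),
\end{multline*}
and all solutions are given by $x_{i}=y_{i}^{1/c_{i}}$, where
\begin{equation*}
\bm{y}=\bm{B}^{\ast}\bm{v},
\qquad
\bm{q}\oplus\bm{s}\leq\bm{v}\leq((\bm{r}^{-}\oplus\bm{t}^{-})\bm{B}^{\ast})^{-}.
\end{equation*}
\end{corollary}

If all $c_{i}=1$, then $\bm{x}=\bm{y}$ and the exponents do not depend on $i$ and $k$. The maximum over these indices passes inside the powers, and we obtain the formula of \cite[Theorem~3]{Krivulin2020}:
\begin{equation*}
\theta=\bigoplus_{j,l}\Bigl(
\bigl(h_{j}^{w_{l}}h_{l}^{w_{j}}(\bm{p}_{j}^{-}\bm{B}^{\ast}\bm{p}_{l})^{w_{j}w_{l}}\bigr)^{1/(w_{j}+w_{l})}
\oplus h_{j}(\bm{p}_{j}^{-}\bm{B}^{\ast}\bm{s})^{w_{j}}
\oplus h_{l}(\bm{t}^{-}\bm{B}^{\ast}\bm{p}_{l})^{w_{l}}
\Bigr).
\end{equation*}

\section{Location with Rectilinear Distance}

The planar results of \cite{Krivulin2020} follow from Theorem~\ref{T-main} by the change of coordinates used there. For $a\leq b$, consider the problem in $\mathbb{R}^{2}$
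\begin{equation}
\begin{aligned}
&\text{min}
&&\max_{1\leq j\leq m}\bigl(h_{j}+w_{j}(|x_{1}-p_{1j}|+|x_{2}-p_{2j}|)\bigr);
\\
&\text{s.~t.}
&&|x_{1}-p_{1j}|+|x_{2}-p_{2j}|\leq d_{j},
\quad j=1,\ldots,m;
\\
&&&f_{1}\leq x_{1}+x_{2}\leq g_{1},
\quad
f_{2}\leq x_{2}-x_{1}\leq g_{2},
\quad
a\leq\ell(\bm{x})\leq b,
\end{aligned}
\label{P-plane}
\end{equation}
where $\ell(\bm{x})=x_{1}$ for a vertical strip, and $\ell(\bm{x})=cx_{1}-x_{2}$ with $c\ne\pm1$ for a tilted strip. (A strip with $c=\pm1$ merely tightens the bounds on $x_{1}+x_{2}$ or $x_{2}-x_{1}$.)

In the coordinates $\xi_{1}=x_{1}+x_{2}$ and $\xi_{2}=x_{2}-x_{1}$, the rectilinear distance becomes the Chebyshev distance, since $|\alpha|+|\beta|=\max\{|\alpha+\beta|,|\beta-\alpha|\}$. The given points become $\bm{o}_{j}=(p_{1j}+p_{2j},\,p_{2j}-p_{1j})^{T}$. Furthermore, $2\ell(\bm{x})=c_{1}\xi_{1}-c_{2}\xi_{2}$, where $c_{1}=c_{2}=1$ for the vertical strip and $c_{1}=c-1$, $c_{2}=c+1$ for the tilted one. Thus \eqref{P-plane} takes the form of \eqref{P-main} with
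\begin{equation*}
\bm{B}=\begin{pmatrix}-\infty&2a\\-2b&-\infty\end{pmatrix},
\qquad
\operatorname{Tr}(\bm{B})=2(a-b)\leq0,
\qquad
\bm{B}^{\ast}=\begin{pmatrix}0&2a\\-2b&0\end{pmatrix},
\end{equation*}
and we arrive at the next result.

\begin{corollary}
Define $\bm{s}$, $\bm{t}$, $\theta$, $\bm{q}$ and $\bm{r}$ as in Theorem~\ref{T-main}, with $\bm{o}_{j}$ in place of $\bm{p}_{j}$. Problem \eqref{P-plane} is feasible if and only if $\bm{B}^{\ast}\bm{s}\leq\bm{t}$. In that case, its minimum is $\theta$, and all its solutions are given by
\begin{equation*}
x_{1}=\frac{1}{2}\Bigl(\frac{y_{1}}{c_{1}}-\frac{y_{2}}{c_{2}}\Bigr),
\qquad
x_{2}=\frac{1}{2}\Bigl(\frac{y_{1}}{c_{1}}+\frac{y_{2}}{c_{2}}\Bigr),
\end{equation*}
where $\bm{y}=\bm{B}^{\ast}\bm{v}$ and $\bm{v}$ ranges over the box in Theorem~\ref{T-main}.
\end{corollary}

For the tilted strip, the arXiv text of \cite[Theorem~9 and Corollary~10]{Krivulin2020} has $x_{1}=(y_{1}-y_{2})/2c_{1}$ and $x_{2}=(y_{1}+y_{2})/2c_{2}$ instead. This is a slip in the last substitution. For example, if $c=2$, $m=1$ and the point $\bm{p}_{1}=(0,1)^{T}$ is feasible, then it is the only solution and $\bm{y}=(1,3)^{T}$, whereas those expressions return $(-1,2/3)^{T}$.

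\section{Conclusions}

We have derived the closed-form solution of the constrained weighted Chebyshev location problem from one observation: the variables separate when the Kleene star is applied in the increasing part of the objective only. This also explains the shape of the solution. The three terms in the minimum are a crossing of two lines, a rising line at the left end of an interval, and a falling line at the right end. The box of parameters is the solution set of the separated problem.

The separation itself uses nothing about the lines except their monotonicity. It is therefore available for costs that are nonlinear increasing functions of the distance, where only the one-dimensional problems change.

\end{document}
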